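\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,array}
\def\RR{\mathbb R}
\def\HH{\mathcal H}
\def\EE{\mathcal E}
\def\xx{\mathbf{x}}
\def\yy{\mathbf{y}}
\def\ee{\mathbf{e}}
\newcommand{\la}{\lambda}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\allowdisplaybreaks
\begin{document}
\title{The approximation threshold for learning the combination operator in multi-view manifold regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how well the multi-view manifold regularization functional can be minimized in polynomial time when the operator combining the views is learned together with the views. The answer depends on one parameter, $\tau=v\kappa^2\la_B/\la_A$, where $v$ is the number of views, $\kappa^2$ bounds the kernels, and $\la_A$, $\la_B$ are the ambient and the between-view regularization parameters. For every fixed $\tau>0$ the threshold is the Kantorovich constant
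$$\Gamma_\tau=\frac{(2+\tau)^2}{4(1+\tau)}.$$
We give a deterministic polynomial-time algorithm for every approximation ratio above $\Gamma_\tau$. It applies to arbitrary kernels, graph Laplacians and Nystr\"om subsamples, and it loses this factor on the penalty only. We prove that every ratio below $\Gamma_\tau$ is NP-hard, already for scalar outputs and a subsample of two points. Finally, we show that the alternating scheme in current use can be trapped arbitrarily far above the minimum, even with two views.
\end{abstract}
{\bf Keywords:} Multi-view learning; Manifold regularization; Combination operator; Nystr\"om type subsampling; Multiple kernel learning; Hardness of approximation.\\
{\bf Mathematics Subject Classification 2020:} 68T05, 68Q17, 68W25, 90C26.

\section{Introduction}
Multi-view learning deals with inputs that have several descriptions, such as the color, shape and texture features of an image. In the co-regularization approach one function is fitted to each view, and the functions are penalized for disagreeing on the labeled and unlabeled inputs \cite{Brefeld,Sindhwani}. This combines naturally with the manifold regularization of Belkin et al.\ \cite{Belkin}. Minh et al.\ \cite{Minh} developed the resulting multi-penalty scheme in vector-valued reproducing kernel Hilbert spaces. Rastogi and Sampath \cite{Rastogi} reduced its cost by Nystr\"om type subsampling \cite{Rudi,Williams}.

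In this scheme the prediction is a weighted sum of the view functions. Both \cite{Minh} and \cite{Rastogi} also optimize the weight vector, which defines the combination operator, over a sphere. They alternate between the functions and the weights. Each of the two steps can be solved exactly, but the joint problem is not convex. Without the between-view penalty the nonconvexity is only apparent: a change of variables gives the convex problem of multiple kernel learning \cite{Bach,Lanckriet,Micchelli}. This suggests the following question. \emph{How much of that tractability survives when the views are asked to agree, and does a small Nystr\"om subsample restore it?}

In this work, we answer the question by finding the exact approximation threshold. If the between-view penalty has relative strength $\tau$, the threshold is
$$\Gamma_\tau=\frac{(2+\tau)^2}{4(1+\tau)}=1+\frac{\tau^2}{4(1+\tau)},$$
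the constant in the Kantorovich inequality for condition number $1+\tau$. Thus any positive coupling makes the problem NP-hard. However, the unavoidable loss is quadratic in a weak coupling, while ignoring the coupling gives a bound linear in $\tau$. Subsampling does not lower the threshold: it is the same for two points as for the full sample. For one point and scalar outputs, every ratio above $1$ is attainable.

Section 2 states the problem and compares the results with earlier work. Section 3 gives the algorithm, and Section 4 proves the matching lower bound. The last section exhibits a four-point data set on which the alternating scheme fails.

\section{Multi-view learning with a variable combination operator}
Let $Y=\RR^P$. We are given labeled examples $\{(x_i,y_i)\}_{i=1}^m$ and unlabeled examples $\{x_i\}_{i=m+1}^n$. For each view $k=1,\ldots,v$ we are given a scalar positive semidefinite kernel $K^k$ and a symmetric positive semidefinite $n\times n$ matrix $L^k$, usually a graph Laplacian. Let $\HH_k$ be the reproducing kernel Hilbert space of $Y$-valued functions with kernel $K^kI_P$. A subsample $\xx_s=(\tilde x_1,\ldots,\tilde x_s)$ of the inputs defines the Nystr\"om spaces
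$$\HH_k^{\xx_s}=\Big\{\sum_{j=1}^sK^k(\cdot,\tilde x_j)a_j:\ a_j\in Y\Big\},\qquad \HH^{\xx_s}=\HH_1^{\xx_s}\times\cdots\times\HH_v^{\xx_s}.$$
The case $s=n$ is the scheme without subsampling.

For $c\in\RR^v$ and $f=(f^1,\ldots,f^v)\in\HH^{\xx_s}$, the empirical error and the penalty are
\begin{align}
\EE(c,f)&=\frac1m\sum_{i=1}^m\Big\|y_i-\sum_{k=1}^vc_kf^k(x_i)\Big\|_Y^2,\nonumber\\
\Omega(f)&=\la_A\sum_{k=1}^v\|f^k\|_{\HH_k}^2+\frac{\la_B}{n}\sum_{i=1}^n\sum_{k<l}\|f^k(x_i)-f^l(x_i)\|_Y^2\nonumber\\
&\qquad+\frac{\la_W}{n}\sum_{k=1}^v\sum_{i,j=1}^nL^k_{ij}\langle f^k(x_i),f^k(x_j)\rangle_Y.\label{penalty}
\end{align}

\begin{definition}{\bf (Combination problem)}
For $\alpha>0$, a pair $(c,f)\in\RR^v\times\HH^{\xx_s}$ is called admissible if $\|c\|=\alpha$ in the Euclidean norm. The combination problem is
\begin{equation}\label{problem}
J^*_\alpha=\min_{(c,f)\ \mathrm{admissible}}J(c,f),\qquad J(c,f)=\EE(c,f)+\Omega(f).
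\end{equation}
An algorithm has ratio $\Gamma$ if it always returns an admissible pair with $J\leq\Gamma J_\alpha^*$.
\end{definition}
This is the problem of \cite[Section 6]{Minh} in the subsampled form of \cite[Section 5.1]{Rastogi}. We use only the following hypothesis, under which the minimum is attained.

\begin{assumption}{\bf (Coupling condition)}\label{coupling}
With $\kappa^2=\max_{k,i}K^k(x_i,x_i)$, the parameters $\la_A,\la_B>0$ and $\la_W\geq0$ satisfy $v\kappa^2\la_B\leq\tau\la_A$.
\end{assumption}

Any pair with $c\neq0$ has the admissible \emph{normalization}
\begin{equation}\label{normalize}
\big(\alpha c/\|c\|,\ \|c\|f/\alpha\big),
\end{equation}
with error $\EE(c,f)$ and penalty $\|c\|^2\Omega(f)/\alpha^2$. Likewise, the substitution $(c,f)\mapsto(c/\alpha,\alpha f)$ reduces (\ref{problem}) to the case $\alpha=1$. It divides all three parameters by $\alpha^2$, so it preserves Assumption \ref{coupling}.

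Running times refer to the Turing model. The kernel matrices, the $L^k$, the labels and the parameters are rational, and $v$ is part of the input. An algorithm specifies an admissible pair as the normalization of a rational pair. The rational number $\tau>0$ is a fixed constant.

\begin{table}[h!]
\begin{center}
\small
\begin{tabular}{|m{3.3cm}|m{3.4cm}|m{4cm}|}
\hline
Scheme & Setting & Approximation ratio\\
\hline
Multiple kernel learning \cite{Bach,Lanckriet,Micchelli} & $\la_B=0$ & $1+\varepsilon$ (convex problem)\\
\hline
The same, ignoring $\la_B$ & Assumption \ref{coupling} & $1+\tau+\varepsilon$\\
\hline
Alternating scheme \cite{Minh,Rastogi} & Assumption \ref{coupling}, arbitrary starting point & unbounded (Theorem \ref{trap})\\
\hline
Theorem \ref{upper} & Assumption \ref{coupling}, any $s$, $P$ & $\Gamma_\tau+\varepsilon$\\
\hline
Theorem \ref{upper} & the same, $s=P=1$ & $1+\varepsilon$\\
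\hline
Theorem \ref{lower} & the same, $s=2$, $P=1$ & $\Gamma_\tau-\varepsilon$ is NP-hard\\
\hline
\end{tabular}
\end{center}
\caption{Guarantees for the combination problem; $\varepsilon>0$ is arbitrary.}\label{comparison}
\end{table}

Table \ref{comparison} places our results beside the closest earlier ones. Let $\Omega_0(f)=\sum_k\omega_k(f^k)$ be the penalty (\ref{penalty}) without its between-view term. If $\la_B=0$, then putting $g^k=c_kf^k$ and minimizing over $c$ replaces the penalty by $\alpha^{-2}(\sum_k\omega_k(g^k)^{1/2})^2$. This is the convex block-norm formulation of \cite{Bach,Micchelli}. Since $\Omega_0\leq\Omega\leq(1+\tau)\Omega_0$, its solution has ratio $1+\tau$ for (\ref{problem}). We know of no better guarantee, and of no hardness result, for (\ref{problem}) in the literature. Minh et al.\ \cite{Minh} solve the problems in $c$ and in $f$ separately, and the learning rates of Rastogi and Sampath \cite{Rastogi} concern a functional with no variable $c$. Bertsimas et al.\ \cite{Bertsimas} give alternating methods and semidefinite relaxations for another nonconvex kernel learning problem, in which the number of selected kernels is constrained.

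\section{Approximation issues}
In this section we attain every ratio above $\Gamma_\tau$. We take $\alpha=1$. The views are first decoupled by an auxiliary vector $h$, which stands for their sum on the inputs. For fixed $h$ we solve a convex program, obtained by the usual relaxation of $(c_k,c_k^2)$ to $(\mu_k,\theta_k)$ with $\mu_k^2\leq\theta_k$. We show that its solution can be rounded at the cost $\Gamma_\tau$, and that a good $h$ can be found by a search of bounded depth. The search is in the spirit of the approximation schemes for dense problems \cite{AKK}, and its progress is measured as in the perceptron convergence proof \cite{Novikoff}.

We write $|\cdot|$ for the following Hilbert norms on $Y^m$, on $V=Y^n$ and on $\HH_k^{\xx_s}$:
$$|a|^2=\frac1m\sum_{i=1}^m\|a_i\|_Y^2,\qquad |h|^2=\frac{\la_B}{n}\sum_{i=1}^n\|h_i\|_Y^2,\qquad |f^k|^2=\omega_k(f^k)+v|U_kf^k|^2.$$
Here $U_k:\HH_k^{\xx_s}\to V$ samples a function at all inputs. Let $A_k:\HH_k^{\xx_s}\to Y^m$ sample it at the labeled inputs. Put $|f|^2=\sum_k|f^k|^2$, $Uf=\sum_kU_kf^k$ and $\yy=(y_i)_{i=1}^m$, so that $\EE(c,f)=|\yy-\sum_kc_kA_kf^k|^2$. Inner products, adjoints and operator norms in this section refer to these norms. In bases consisting of kernel sections, the inner products and the operators have rational matrices.

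\begin{proposition}\label{decouple}
Let $w(h)=|h|^2-|U^*h|^2$. For all $f\in\HH^{\xx_s}$ and $h\in V$,
\begin{equation}\label{identity}
|f-U^*h|^2+w(h)=\Omega(f)+|h-Uf|^2.
\end{equation}
Moreover,
\begin{equation}\label{norms}
|U|^2\leq\sum_k|U_k|^2\leq\frac{\tau}{1+\tau},\qquad \frac{|f|^2}{1+\tau}\leq\Omega(f)\leq|f|^2,\qquad w(h)\geq\frac{|h|^2}{1+\tau}.
\end{equation}
\end{proposition}
\begin{proof}
The identity $\sum_{k<l}\|u_k-u_l\|^2=v\sum_k\|u_k\|^2-\|\sum_ku_k\|^2$ gives $\Omega(f)=|f|^2-|Uf|^2$. Hence both sides of (\ref{identity}) equal $|f|^2-2\langle Uf,h\rangle+|h|^2$. By the reproducing property and Assumption \ref{coupling},
$$v|U_kf^k|^2\leq v\la_B\kappa^2\|f^k\|_{\HH_k}^2\leq\tau\omega_k(f^k).$$
Therefore $v|U_k|^2\leq\tau/(1+\tau)$, and (\ref{norms}) follows.
\end{proof}

Fix $h\in V$ and put $b^k=U_k^*h$, so that $b=(b^k)_k=U^*h$. On the convex body
$$\Theta=\Big\{(\mu,\theta)\in\RR^v\times\RR^v:\ \mu_k^2\leq\theta_k\text{ for all }k,\ \sum_k\theta_k\leq1\Big\}$$
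we consider
\begin{equation}\label{relax}
\phi_h(\mu,\theta)=\max_{a\in Y^m}\Big\{2\langle a,\yy\rangle-|a|^2-\sum_k\big(\theta_k|A_k^*a|^2+2\mu_k\langle A_k^*a,b^k\rangle\big)\Big\}.
\end{equation}
This function is convex, being a maximum of affine functions. The maximizer is
\begin{equation}\label{dual}
a=\Big(I+\sum_k\theta_kA_kA_k^*\Big)^{-1}\Big(\yy-\sum_k\mu_kA_kb^k\Big).
\end{equation}
With the point $(\mu,\theta)$ we associate this vector $a$ and
$$p^k=A_k^*a,\qquad g^k=\mu_kb^k+\theta_kp^k,\qquad \Pi=\sum_k\theta_k|p^k|^2.$$
Equation (\ref{dual}) gives the first identity below. Its inner product with $a$, substituted in (\ref{relax}), gives the second:
\begin{equation}\label{value}
\yy-\sum_kA_kg^k=a,\qquad \phi_h(\mu,\theta)=|a|^2+\Pi.
\end{equation}
The differential of $\phi_h$ at $(\mu,\theta)$ is $-\ell$, where
$$\ell(\mu',\theta')=\sum_k\big(\theta_k'|p^k|^2+2\mu_k'\langle p^k,b^k\rangle\big).$$

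\begin{definition}
For $\zeta>0$, the point $(\mu,\theta)\in\Theta$ is called $\zeta$-stationary for $h$ if $\ell(\mu',\theta')\leq\ell(\mu,\theta)+\zeta$ for all $(\mu',\theta')\in\Theta$.
\end{definition}

For rational $h$ and $\zeta$, a rational $\zeta$-stationary point can be computed in polynomial time. Indeed, the operator inverted in (\ref{dual}) is at least $I$. So the values of $\phi_h$, and its first two derivatives along segments of $\Theta$ parametrized by $[0,1]$, are bounded by a number $B\geq\zeta$ of polynomial bit length. At a point that is not $\zeta$-stationary, the step $\zeta/B$ along a suitable segment lowers $\phi_h$ by more than $\zeta^2/(2B)$. It therefore suffices to minimize $\phi_h$ to this accuracy. The ellipsoid method \cite{GLS} does so in polynomial time, since values and gradients can be computed exactly and $\Theta$ is an explicitly given bounded set containing a ball of radius $1/(4v)$.

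The next proposition is the source of the constant. The rounded views are compared with a shrunken copy $\gamma h$ of the auxiliary vector.

\begin{proposition}{\bf (Rounding)}\label{round}
Let $h\in V$, $(\mu,\theta)\in\Theta$ and $\eta>0$ be rational. One can compute in polynomial time an admissible pair $(\hat c,\hat f)$ with
$$\EE(\hat c,\hat f)=|a|^2,\qquad \Omega(\hat f)\leq(1+\eta)\,\Gamma_\tau\,\big(\Pi+w(h)\big).$$
If $s=P=1$, the same holds with $1$ in place of $\Gamma_\tau$.
\end{proposition}
\begin{proof}
Put $\gamma=\frac{2+\tau}{2(1+\tau)}$, so that $2\gamma\geq1$ and $(1+\tau)\gamma^2=\Gamma_\tau$. We first show that any vectors $x,u$ of a Hilbert space with $\langle x,u\rangle\geq0$ satisfy
\begin{equation}\label{key}
|x-\gamma u|^2\leq\Gamma_\tau|x-tu|^2+\gamma^2|u|^2\qquad\text{for all }t\leq1.
\end{equation}
Since $\Gamma_\tau\geq1$, the case $u=0$ is clear, and otherwise we may discard the component of $x$ orthogonal to $u$. So let $x=\xi u$ with $\xi\geq0$. We must prove $\xi^2-2\gamma\xi\leq\Gamma_\tau(\xi-t)^2$. For $\xi\leq1$ the left side is nonpositive. For $\xi\geq1$ we have $(\xi-t)^2\geq(\xi-1)^2$ and
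$$\Gamma_\tau(\xi-1)^2-\xi^2+2\gamma\xi=\frac{(\tau\xi-2-\tau)^2}{4(1+\tau)}\geq0.$$
This proves (\ref{key}).

Choose rational $c_k\neq0$ with $\theta_k\leq c_k^2\leq\theta_k+\eta/v$ and $c_k\langle g^k,b^k\rangle\geq0$. Put $f^k=g^k/c_k$ and $t_k=\mu_k/c_k$. Then $\|c\|^2\leq1+\eta$, and $\EE(c,f)=|a|^2$ by (\ref{value}). Also $\langle f^k,b^k\rangle\geq0$, $|t_k|\leq1$ and
$$\sum_k|f^k-t_kb^k|^2=\sum_k\frac{\theta_k^2}{c_k^2}|p^k|^2\leq\Pi.$$
Using (\ref{identity}) at $\gamma h$, then (\ref{key}), and then (\ref{norms}), we obtain
\begin{align*}
\Omega(f)&\leq\sum_k|f^k-\gamma b^k|^2+\gamma^2w(h)\leq\Gamma_\tau\Pi+\gamma^2\big(|b|^2+w(h)\big)\\
&=\Gamma_\tau\Pi+\gamma^2|h|^2\leq\Gamma_\tau\big(\Pi+w(h)\big).
\end{align*}
The normalization (\ref{normalize}) of $(c,f)$ is the required pair.

If $s=P=1$, each $\HH_k^{\xx_s}$ has dimension at most one. So either $b^k=0$, or $f^k=\xi_kb^k$ with $\xi_k\geq0$. Whenever $b^k\ne0$ and $\xi_k\leq1$, replace $(c_k,f^k)$ by $(\xi_kc_k,b^k)$. This preserves $c_kf^k$ and does not increase $\|c\|$. For the other indices, $|f^k-b^k|\leq|f^k-t_kb^k|$. Now (\ref{identity}) at $h$ gives $\Omega(f)\leq\Pi+w(h)$, and we normalize. If the replacements have produced $c=0$, we return instead any unit vector with $f=0$.
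\end{proof}

The following estimate shows that a stationary point either certifies $h$ or supplies a direction in which to move it.

\begin{proposition}\label{direction}
Let $(\mu,\theta)$ be $\zeta$-stationary for $h$. Put $d_0=h-UU^*h$ and $d_k=U_kp^k$ for $1\leq k\leq v$. Then every admissible pair $(c,f)$ satisfies, with $\Delta=Uf-h$,
\begin{equation}\label{compare}
|a|^2+\Pi+w(h)\leq J(c,f)+\zeta+2|\langle d_0,\Delta\rangle|+2\Big(\sum_{k=1}^v\langle d_k,\Delta\rangle^2\Big)^{1/2}.
\end{equation}
Moreover,
\begin{equation}\label{sizes}
|d_0|\leq|h|,\qquad \sum_{k=1}^v|d_k|^2\leq\Pi+2|h|\sqrt\Pi+\zeta.
\end{equation}
\end{proposition}
\begin{proof}
Let $\bar b^k=U_k^*Uf$. By (\ref{identity}), $J(c,f)=\EE(c,f)+|f-\bar b|^2+w(Uf)$. Completing squares gives
\begin{gather*}
\EE(c,f)\geq2\langle a,\yy\rangle-|a|^2-2\sum_kc_k\langle p^k,f^k\rangle,\\
|f^k-\bar b^k|^2\geq2c_k\langle p^k,f^k-\bar b^k\rangle-c_k^2|p^k|^2.
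\end{gather*}
We add these inequalities and use $\langle p^k,\bar b^k\rangle=\langle p^k,b^k\rangle+\langle d_k,\Delta\rangle$. Since $(c,(c_k^2)_k)\in\Theta$, stationarity yields
\begin{align*}
\EE(c,f)+|f-\bar b|^2&\geq2\langle a,\yy\rangle-|a|^2-\ell\big(c,(c_k^2)_k\big)-2\sum_kc_k\langle d_k,\Delta\rangle\\
&\geq\phi_h(\mu,\theta)-\zeta-2\Big(\sum_{k=1}^v\langle d_k,\Delta\rangle^2\Big)^{1/2}.
\end{align*}
Further, $w(Uf)=w(h)+2\langle d_0,\Delta\rangle+w(\Delta)$ with $w(\Delta)\geq0$. Together with (\ref{value}) this proves (\ref{compare}).

The bound on $d_0$ follows from $0\leq UU^*\leq I$. Testing stationarity with $\mu'=0$ and $\theta'$ a coordinate vector, and using $\mu_k^2\leq\theta_k$, we get
$$\max_k|p^k|^2\leq\ell(\mu,\theta)+\zeta\leq\Pi+2|b|\sqrt\Pi+\zeta.$$
Since $|b|\leq|h|$ and $\sum_k|U_k|^2\leq1$, the second bound in (\ref{sizes}) follows.
\end{proof}

The right sides of (\ref{sizes}) contain no factor depending on $v$ or on a dimension. For this reason a search of bounded depth is enough.

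\medskip
\noindent{\bf Algorithm 1.} {\it Learning the combination operator by relaxation and rounding.}

\noindent{\bf Input:} An instance of (\ref{problem}) with $\alpha=1$, and a rational $\eta\in(0,1/2]$.

\noindent{\bf Parameters:} $N=\lceil76(1+\tau)/\eta\rceil$, $\ Q=2+\kappa^2/\la_A$, $\ \beta=\max_k|A_k^*\yy|$, $\ \Lambda=\Gamma_\tau\frac{1+\eta}{1-\eta}$.

\noindent{\bf Procedure:} If $\beta=0$, return $f=0$ with any unit vector $c$. Otherwise, for each integer power $r$ of $2$ in $[\beta/(2Q),\,4(1+\tau)\beta]$, build a tree of depth $N^2$ with root $h=0$. At each node $h$:
\begin{itemize}
\item[-] Compute an $(r^2/N)$-stationary point for $h$.
\item[-] Round it by Proposition \ref{round} and store the resulting pair.
\item[-] If the node is not at the last level, then for each nonzero $d_k$, $0\leq k\leq v$, choose a rational $t$ with $r/N\leq t|d_k|\leq2r/N$ and create the children $h\pm td_k$.
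\end{itemize}
\noindent{\bf Output:} The stored pair with the smallest value of $\EE+\Omega/\Lambda$.
\medskip

\begin{theorem}\label{upper}
For fixed $\tau,\varepsilon>0$ there is a deterministic polynomial-time algorithm which, for every instance satisfying Assumption \ref{coupling}, returns an admissible pair with
\begin{equation}\label{main}
J(\hat c,\hat f)\leq\min_{(c,f)\ \mathrm{admissible}}\big\{\EE(c,f)+(\Gamma_\tau+\varepsilon)\,\Omega(f)\big\}\leq(\Gamma_\tau+\varepsilon)J_\alpha^*.
\end{equation}
If $s=P=1$, the same holds with $1$ in place of $\Gamma_\tau$.
\end{theorem}
\begin{proof}
Let the admissible pair $(c_*,f_*)$ minimize $\EE+(1+\eta)\Omega$, and let $G$ be the minimum. We first prove that the output of Algorithm 1 satisfies
\begin{equation}\label{goal}
\EE(\hat c,\hat f)+\Omega(\hat f)/\Lambda\leq G.
\end{equation}

For an admissible pair, $\langle\yy,\sum_kc_kA_kf^k\rangle\leq\beta|f|$. Hence by (\ref{norms}),
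$$G\geq|\yy|^2-2\beta|f_*|+|f_*|^2/(1+\tau).$$
This settles the case $\beta=0$. If $\beta>0$, choose $k$ with $|A_k^*\yy|=\beta$. Consider the pair with $c_k=1$, $f^k=A_k^*\yy/Q$ and all other components zero. Since $|A_k|^2\leq\kappa^2/\la_A$ and $(1+\eta)\Omega(f)\leq2|f|^2$, this pair shows that $G\leq|\yy|^2-\beta^2/Q$. Comparing the two bounds, we find
$$\beta/(2Q)\leq|f_*|\leq2(1+\tau)\beta.$$
So one of the trees has $|f_*|\leq r\leq2|f_*|$.

We follow a path in this tree and track $\Delta=Uf_*-h$. At the root, $|\Delta|\leq r$. Suppose that at the current node $|\langle d_k,\Delta\rangle|>2r|d_k|/N$ for some $k$. Then one of the children $h\pm td_k$, at distance $\sigma\in[r/N,2r/N]$ from $h$, has an error vector $\Delta'$ with
$$|\Delta'|^2\leq|\Delta|^2-4r\sigma/N+\sigma^2\leq|\Delta|^2-2r^2/N^2.$$
We move to that child. This can happen at most $N^2/2$ times. We therefore reach a node at which
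$$|h|\leq|Uf_*|+|\Delta|\leq2r,\qquad |\langle d_k,\Delta\rangle|\leq2r|d_k|/N\quad(0\leq k\leq v).$$
At this node (\ref{sizes}) gives $|d_0|\leq2r$ and $\sum_{k\geq1}|d_k|^2\leq(\sqrt\Pi+2r)^2$. By (\ref{compare}),
\begin{align*}
|a|^2+\Pi+w(h)-J(c_*,f_*)&\leq\frac{17r^2+4r\sqrt\Pi}{N}\leq\frac{19r^2+2\Pi}{N}\\
&\leq\eta\,\Omega(f_*)+\eta\Pi,
\end{align*}
where we used $r^2\leq4(1+\tau)\Omega(f_*)$. Thus $|a|^2+(1-\eta)(\Pi+w(h))\leq G$. By Proposition \ref{round}, the pair stored at this node satisfies (\ref{goal}), and hence so does the output.

Now run Algorithm 1 with $\la_A,\la_B,\la_W$ multiplied by $\Lambda$. This preserves Assumption \ref{coupling}. In terms of the original penalty, (\ref{goal}) becomes
$$J(\hat c,\hat f)\leq\min\{\EE+(1+\eta)\Lambda\Omega\}.$$
Choosing $\eta$ with $(1+\eta)\Lambda\leq\Gamma_\tau+\varepsilon$ gives (\ref{main}). For $s=P=1$ we use the second part of Proposition \ref{round} and $\Lambda=(1+\eta)/(1-\eta)$.

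There are $O(\log((1+\tau)Q))$ trees, each with at most $(2v+3)^{N^2}$ nodes. The work at a node is polynomial in the bit lengths of the input and of $h$. The depth is constant, so all bit lengths and the total time are polynomial.
\end{proof}

\begin{remark}
In exact arithmetic the size of the trees can be made independent of $v$. Use as directions $d_0$ and the $N^2$ leading eigenvectors of $\sum_{k\geq1}d_k\otimes d_k$. Each remaining eigenvalue is at most $N^{-2}\sum_{k\geq1}|d_k|^2$. At the end of the path we then have $\sum_{k\geq1}\langle d_k,\Delta\rangle^2\leq5r^2N^{-2}\sum_{k\geq1}|d_k|^2$, and the proof goes through with $N$ doubled. In both versions the number of nodes grows rapidly as $\varepsilon\to0$. The algorithm locates the threshold and is not proposed as a practical solver.
\end{remark}

\section{Optimality of the approximation ratio}
The lower bound rests on a simple effect. A view whose contribution $c_kf^k$ is required to vanish can take $c_k=0$, and is then free to agree with the other views. A view with a prescribed nonzero contribution has the direction of $f^k$ fixed. We let the contributions be the values of linear forms, so that making the views agree amounts to making many forms vanish.

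We use the hardness of Label Cover, a consequence of the PCP theorem and parallel repetition \cite{ALMSS,Raz}; see \cite{Feige} for the regular form. An instance consists of a bipartite graph, an alphabet $\Sigma$ and a map $\pi_{ab}:\Sigma\to\Sigma$ for each edge from a left vertex $a$ to a right vertex $b$. All left vertices have the same positive degree. A labeling $\sigma$ of the vertices satisfies the edge $ab$ if $\pi_{ab}(\sigma_a)=\sigma_b$.

\begin{proposition}\label{labelcover}
For every $\xi>0$ there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies at most a fraction $\xi$ of the edges.
\end{proposition}

The next proposition is a variant of known hardness results for linear equations over the reals \cite{Feldman,Guruswami}. The encoding of Label Cover by equations goes back to Arora et al.\ \cite{ABSS}. We prove the form that we need.

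\begin{proposition}\label{forms}
For every integer $M\geq3$ there is a rational $\delta\in(0,1)$ for which the following problem is NP-hard. We are given a linear system in $z\in\RR^T$, with coefficients in $\{0,\pm1\}$ and right sides in $\{0,1\}$. We are also given $u\geq MT$ linear forms $\psi_1,\ldots,\psi_u$, each with rational coefficients of absolute sum at most $1$. Distinguish the cases:
\begin{itemize}
\item[(Y)] The system has a solution $z\in\{0,1\}^T$ with $\psi_k(z)\neq0$ for at most $u/M$ indices $k$.
\item[(N)] Every $z\in\RR^T$ that satisfies each equation up to error $\delta$ has $|\psi_k(z)|\geq\delta$ for at least $(1-2/M)u$ indices $k$.
\end{itemize}
\end{proposition}
\begin{proof}
Apply Proposition \ref{labelcover} with $\xi=M^{-2}$. We may assume that $M$ divides $q=|\Sigma|$. Indeed, replacing $\Sigma$ by $\Sigma\times\{1,\ldots,M\}$, with the maps acting as the identity on the second factor, does not change the optimum. Introduce a variable $z_{a,\sigma}$ for each vertex and label, and the equations
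$$\sum_{\sigma'}z_{b,\sigma'}=1,\qquad \sum_{\sigma:\ \pi_{ab}(\sigma)=\sigma'}z_{a,\sigma}-z_{b,\sigma'}=0.$$
The first is imposed for every right vertex $b$, and the second for every edge $ab$ and label $\sigma'$. Let $I$ be the set of pairs $(a,\sigma)$ with $a$ a left vertex, and let $R=q/M$. The forms are
$$\psi(z)=\frac1q\sum_{j=1}^Rt_jz_{i_j},$$
one for each choice of $i_1,\ldots,i_R\in I$ and $t_1,\ldots,t_R\in\{1,\ldots,M\}$. We repeat the whole list until $u\geq MT$. As $q$ and $M$ are constants, the construction takes polynomial time. Put $\delta=1/(8q^3)$.

If a labeling satisfies all edges, its indicator vector solves the system. It is nonzero on a fraction $1/q$ of $I$. So a uniformly chosen form is nonzero with probability at most $R/q=1/M$, which is (Y).

Suppose that every labeling satisfies at most a fraction $M^{-2}$ of the edges, and let $z$ satisfy the equations up to $\delta$. Each right vertex $b$ has a label $\sigma_b$ with $z_{b,\sigma_b}\geq1/(2q)$. For a left vertex let $\Sigma_a=\{\sigma:z_{a,\sigma}\geq1/(4q^2)\}$. For every edge $ab$, the sum of $z_{a,\sigma}$ over $\pi_{ab}^{-1}(\sigma_b)$ is at least $1/(4q)$, so $\Sigma_a$ meets $\pi_{ab}^{-1}(\sigma_b)$. Choose each $\sigma_a$ uniformly in $\Sigma_a$. The expected fraction of satisfied edges is at least the average of $1/|\Sigma_a|$. By Jensen's inequality, the average of $|\Sigma_a|$ is therefore at least $M^2$.

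Hence $z_i\geq1/(4q^2)$ on a fraction at least $M^2/q$ of $I$. A uniformly chosen form contains no such index with probability at most $e^{-RM^2/q}=e^{-M}\leq1/M$. If $i_j$ is such an index, fix all choices except $t_j$. The $M$ possible values of $\psi(z)$ are then at least $2\delta$ apart, so at most one of them lies in $(-\delta,\delta)$. This proves (N).
\end{proof}

\begin{theorem}\label{lower}
For every fixed $\tau>0$ and $1\leq\Gamma<\Gamma_\tau$, it is NP-hard to approximate $J_\alpha^*$ within the ratio $\Gamma$ under Assumption \ref{coupling}. This holds even when $\alpha=1$, $P=1$, $\la_W=0$, the labels lie in $\{0,1\}$, and every view carries the linear kernel on the unit disc of $\RR^2$. It holds both for $s=2$ and for $s=n$.
\end{theorem}
\begin{proof}
We reduce from Proposition \ref{forms} with a large constant $M$. The constants in $O(\cdot)$ depend only on $\tau$.

\emph{The instance.} There are $v=2u+T$ views: a set $\mathcal A$ of $u$ anchor views, a set $\mathcal T$ of $u$ test views indexed like the forms, and one carrier view for each variable. An input is a tuple $x=(x^1,\ldots,x^v)$ of points of the unit disc, and $K^k(x,\tilde x)=\langle x^k,\tilde x^k\rangle$. Thus $f^k=(f_1^k,f_2^k)\in\RR^2$ and $f^k(x)=\langle f^k,x^k\rangle$.

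Write $g^k=c_kf^k$, and let $z\in\RR^T$ consist of the coordinates $g_2^k$ of the carrier views. Consider the given system in $z$ together with
\begin{equation}\label{equations}
g_1^k=1\quad(k\in\mathcal A),\qquad g_1^k=0,\quad g_2^k-\psi_k(z)=0\quad(k\in\mathcal T).
\end{equation}
Each of these equations involves at most one coordinate of each $g^k$, with a coefficient in $[-1,1]$. So it reads $\sum_k\langle g^k,x^k\rangle=y$ for an input $x$ and a label $y\in\{0,1\}$. These pairs $(x,y)$ are the $m$ labeled examples, and $\EE$ is the mean squared residual of the equations.

Let $\ee_1,\ee_2$ be the standard basis of $\RR^2$ and let $n=M(m+1)$. One unlabeled input is $(\ee_2,\ldots,\ee_2)$, and all the others equal $(\ee_1,\ldots,\ee_1)$. These two points form the subsample. It spans each $\HH_k$, so the problems for $s=2$ and $s=n$ coincide. We have $\kappa=1$, and we set
$$\la_A=\la=\frac{\delta^2}{4M^2(1+\tau)mu^2},\qquad \la_B=\frac{\tau\la}{v},\qquad\la_W=0.$$

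For $\xi\in\RR^v$ let
$$D(\xi)=\min_{t\in\RR}\sum_k(\xi_k-t)^2=\frac1v\sum_{k<l}(\xi_k-\xi_l)^2.$$
Put $\|f\|^2=\sum_k\|f^k\|^2$ and $f_1=(f_1^k)_{k=1}^v$. Then $\Omega(f)/\la=\|f\|^2+\frac\tau n\sum_iD(f(x_i))$. Each $D(f(x_i))$ lies in $[0,\|f\|^2]$, and $f(x_i)=f_1$ for all but $n/M$ inputs. Therefore
\begin{equation}\label{model}
\Big|\frac{\Omega(f)}{\la}-\|f\|^2-\tau D(f_1)\Big|\leq\frac{\tau}{M}\|f\|^2.
\end{equation}

\emph{Case (Y).} Let $z$ be the given solution and $t=\tau/(2+\tau)$. Define
$$(c_k,f^k)=\begin{cases}
(1,\ \ee_1),&k\in\mathcal A,\\
(0,\ t\ee_1),&k\in\mathcal T,\ \psi_k(z)=0,\\
(1,\ \psi_k(z)\ee_2),&k\in\mathcal T,\ \psi_k(z)\neq0,\\
(1,\ z_j\ee_2),&k\text{ is the carrier of }z_j.
\end{cases}$$
All equations hold, so $\EE(c,f)=0$. At most $2u/M$ views fall in the last two cases, and they have $\|f^k\|\leq1$. Hence
$$\|c\|^2\leq u\Big(1+\frac2M\Big),\quad \|f\|^2\leq u\Big(1+t^2+\frac2M\Big),\quad D(f_1)\leq u\Big(\frac{(1-t)^2}{2}+\frac2M\Big),$$
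where the last bound uses the center $(1+t)/2$. Since $t^2+\tau(1-t)^2/2=\tau/(2+\tau)$, normalization and (\ref{model}) give
\begin{equation}\label{yes}
J_1^*\leq\|c\|^2\Omega(f)\leq\la u^2\Big(\frac{2(1+\tau)}{2+\tau}+O(1/M)\Big).
\end{equation}

\emph{Case (N).} We show that every admissible pair satisfies
\begin{equation}\label{no}
J(c,f)\geq\la u^2\Big(\frac{2+\tau}{2}-O(1/M)\Big).
\end{equation}
We may assume $J(c,f)\leq(1+\tau)\la u^2$. Then $\|f\|^2\leq(1+\tau)u^2$. By the choice of $\la$, every equation holds up to error $\delta/(2M)$. For the anchor views, (\ref{equations}) and the Cauchy--Schwarz inequality give
$$X:=\sum_{k\in\mathcal A}(f_1^k)^2\geq\Big(\sum_{k\in\mathcal A}|c_kf_1^k|\Big)^2\geq(1-1/M)^2u^2.$$

By (N), the set $\mathcal T'=\{k\in\mathcal T:|\psi_k(z)|\geq\delta\}$ has size $u'\geq(1-2/M)u$. For $k\in\mathcal T'$ we have $|g_2^k|\geq\delta/2$ and $|g_1^k|\leq\delta/(2M)$. Thus $c_k\neq0$ and $|f_1^k|\leq|f_2^k|/M$. Let $\xi$ be obtained from $f_1$ by setting its entries in $\mathcal T'$ to zero. Then $\|f_1-\xi\|\leq\|f\|/M$. As $D$ is the squared norm of an orthogonal projection,
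$$D(f_1)\geq D(\xi)-2\|f\|^2/M.$$
Keeping only the indices in $\mathcal A\cup\mathcal T'$ in the minimum that defines $D(\xi)$, we find
$$D(\xi)\geq X-\frac{1}{u+u'}\Big(\sum_{k\in\mathcal A}f_1^k\Big)^2\geq\frac{u'}{u+u'}X\geq\Big(\frac12-\frac1M\Big)X.$$
Now (\ref{model}) and $\|f\|^2\geq X$ give
$$\frac{\Omega(f)}{\la}\geq\Big(1+\frac\tau2-\frac\tau M\Big)X-\frac{3\tau}{M}\|f\|^2,$$
which implies (\ref{no}).

The quotient of the bounds (\ref{no}) and (\ref{yes}) tends to $\Gamma_\tau$ as $M\to\infty$. For a large enough constant $M$ it exceeds $\Gamma$, and then an approximation within the ratio $\Gamma$ distinguishes (Y) from (N).
\end{proof}

Since (\ref{main}) leaves the empirical error unscaled, the threshold can also be expressed through the radius of the sphere. The critical enlargement is the ratio of the arithmetic and geometric means of $1$ and $1+\tau$.

\begin{theorem}\label{radius}
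Fix $\tau>0$ and a rational $\varrho\geq1$. Under Assumption \ref{coupling}, consider the task of finding $(c,f)$ with $\|c\|=\varrho\alpha$ and $J(c,f)\leq J_\alpha^*$. The task can be solved in polynomial time if $\varrho>\sqrt{\Gamma_\tau}$, and it is NP-hard if $\varrho<\sqrt{\Gamma_\tau}$.
\end{theorem}
\begin{proof}
Let $\varrho^2>\Gamma_\tau$ and let $(c_*,f_*)$ attain $J_\alpha^*$. Apply Theorem \ref{upper} with radius $\varrho\alpha$ and $\Gamma_\tau+\varepsilon=\varrho^2$. The pair $(\varrho c_*,f_*/\varrho)$ shows that the minimum in (\ref{main}) is at most $J_\alpha^*$. Conversely, normalizing a solution of the task to radius $\alpha$ gives the ratio $\varrho^2$. For $\varrho^2<\Gamma_\tau$ this is NP-hard by Theorem \ref{lower}.
\end{proof}

\begin{remark}
The Caltech-101 experiments of \cite{Rastogi} use $\la_A=10^{-5}$ and $\la_B=10^{-6}$. For four views, kernels bounded by $1$ and the scaling in (\ref{penalty}), this gives $\tau=2/5$. The elementary ratio is then $1.4$, whereas $\Gamma_\tau=36/35<1.029$. Theorem \ref{lower} needs an unbounded number of views and makes no claim for a fixed $v$.
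\end{remark}

\section{An explicit example for the alternating scheme}
The scheme of \cite{Minh,Rastogi} starts from a weight vector and repeats two exact steps. It minimizes $J$ over $f$, and then over $c$ on the sphere. Theorem \ref{lower} leaves open whether it reaches some ratio depending on $\tau$ from every starting point. It does not, however weak the coupling is.

\begin{theorem}\label{trap}
For all $\tau>0$ and $R>1$ there is an instance satisfying Assumption \ref{coupling}, with $v=m=s=2$, $n=4$ and $\alpha=P=1$, which has a strict local minimizer $(c^0,f^0)$ with $J(c^0,f^0)>RJ_1^*$. If the alternating scheme starts in a suitable neighborhood of $c^0$, all its iterates satisfy $J>RJ_1^*$.
\end{theorem}
\begin{proof}
Let $0<\delta<1$. We use linear kernels, on $\RR$ for the first view and on $\RR^2$ for the second. The inputs are
$$x_1=(\delta;\ee_2),\qquad x_2=(0;\ee_1),\qquad x_3=(\delta;-\ee_2),\qquad x_4=(1;\ee_1).$$
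The first two have the labels $y_1=1$ and $y_2=0$. They form the subsample, which spans both spaces. Put
$$\beta=\frac{\tau}{8+2\tau},\qquad \la_A=\la=\frac{\beta^2\delta^2}{4(1+\tau)^2},\qquad\la_B=\frac{\tau\la}{2},\qquad\la_W=0.$$
For $f^1=t$ and $f^2=(u,z)$ we have
\begin{align*}
\EE(c,f)&=\tfrac12(1-\delta c_1t-c_2z)^2+\tfrac12c_2^2u^2,\\
\Omega(f)/\la&=t^2+u^2+z^2+\tfrac\tau8\big(2\delta^2t^2+2z^2+u^2+(t-u)^2\big)\\
&=qt^2+(1+\tfrac\tau4)\big((u-\beta t)^2+z^2\big).
\end{align*}
Here $q$ is the minimum of $\Omega/\la$ at $t=1$, so $1\leq q\leq1+\tau$. The pair with $c=(0,1)$, $t=u=0$ and $z=1$ shows that $J_1^*\leq\la(1+\tau/4)$.

For $c^0=(1,0)$, the minimizer $f^0$ has $t=t_0=\delta/(\delta^2+2\la q)$, $u=\beta t_0$ and $z=0$. Since $2\la q\leq\delta^2$,
$$J(c^0,f^0)=\frac{\la q}{\delta^2+2\la q}\geq\frac{\la}{2\delta^2}.$$
This exceeds $RJ_1^*$ for small $\delta$. The residual $e=1-\delta t_0=2\la qt_0/\delta$ is positive and satisfies $e^2\leq\la\beta^2t_0^2$. In the local coordinates $c_2$, $z$, $t'=t-t_0$ and $u'=u-\beta t$, we have, up to terms of third order,
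\begin{align*}
J(c,f)-J(c^0,f^0)&=\big(\tfrac12\delta^2+\la q\big)t'^2+\la(1+\tfrac\tau4)(u'^2+z^2)\\
&\qquad+\tfrac12(\beta^2t_0^2+e\delta t_0)c_2^2-ec_2z.
\end{align*}
This form is positive definite, because $e^2<2\la\beta^2t_0^2$. So $(c^0,f^0)$ is a strict local minimizer.

The minimizer of $J(c,\cdot)$ is unique and continuous in $c$. Hence $c^0$ is the only minimizer of $\Psi(c)=\min_fJ(c,f)$ on some closed arc $I$ centered at $c^0$. Since $0<\delta t_0<1$, it is also the only minimizer on the whole circle of
$$\EE(c,f^0)=\tfrac12(1-\delta t_0c_1)^2+\tfrac12\beta^2t_0^2c_2^2.$$
By compactness, one round of the scheme maps some smaller open arc $I'\ni c^0$ into $I$. Let $\nu=\min_{I\setminus I'}\Psi>\Psi(c^0)$. A round never increases $\Psi$, so the neighborhood $\{c\in I:\Psi(c)<\nu\}\subset I'$ is mapped into itself. On this neighborhood, $J\geq\Psi(c^0)>RJ_1^*$.
\end{proof}

\begin{thebibliography}{99}
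\bibitem{ABSS} S. Arora, L. Babai, J. Stern and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. \emph{J. Comput. System Sci.}, 54:317--331, 1997.
\bibitem{AKK} S. Arora, D. Karger and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. \emph{J. Comput. System Sci.}, 58:193--210, 1999.
\bibitem{ALMSS} S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45:501--555, 1998.
\bibitem{Bach} F. Bach, G. Lanckriet and M. Jordan. Multiple kernel learning, conic duality, and the SMO algorithm. In \emph{Proc. ICML}, 2004.
\bibitem{Belkin} M. Belkin, P. Niyogi and V. Sindhwani. Manifold regularization: a geometric framework for learning from labeled and unlabeled examples. \emph{J. Mach. Learn. Res.}, 7:2399--2434, 2006.
\bibitem{Bertsimas} D. Bertsimas, C. de Prospero Iglesias and N. A. G. Johnson. Sparse multiple kernel learning: alternating best response and semidefinite relaxations. arXiv:2511.21890, 2025.
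\bibitem{Brefeld} U. Brefeld, T. G\"artner, T. Scheffer and S. Wrobel. Efficient co-regularised least squares regression. In \emph{Proc. ICML}, 2006.
\bibitem{Feige} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45:634--652, 1998.
\bibitem{Feldman} V. Feldman, P. Gopalan, S. Khot and A. K. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. \emph{SIAM J. Comput.}, 39:606--645, 2009.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{Guruswami} V. Guruswami and P. Raghavendra. Hardness of learning halfspaces with noise. \emph{SIAM J. Comput.}, 39:742--765, 2009.
\bibitem{Lanckriet} G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui and M. Jordan. Learning the kernel matrix with semidefinite programming. \emph{J. Mach. Learn. Res.}, 5:27--72, 2004.
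\bibitem{Micchelli} C. A. Micchelli and M. Pontil. Learning the kernel function via regularization. \emph{J. Mach. Learn. Res.}, 6:1099--1125, 2005.
\bibitem{Minh} H. Q. Minh, L. Bazzani and V. Murino. A unifying framework in vector-valued reproducing kernel Hilbert spaces for manifold regularization and co-regularized multi-view learning. \emph{J. Mach. Learn. Res.}, 17(25):1--72, 2016. arXiv:1401.8066.
\bibitem{Novikoff} A. B. J. Novikoff. On convergence proofs on perceptrons. In \emph{Proc. Symposium on the Mathematical Theory of Automata}, 1962.
\bibitem{Rastogi} A. Rastogi and S. Sampath. Manifold regularization based on Nystr\"om type subsampling. arXiv:1710.04872, 2017.
\bibitem{Raz} R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 27:763--803, 1998.
\bibitem{Rudi} A. Rudi, R. Camoriano and L. Rosasco. Less is more: Nystr\"om computational regularization. In \emph{Advances in Neural Information Processing Systems 28}, 2015.
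\bibitem{Sindhwani} V. Sindhwani and D. Rosenberg. An RKHS for multi-view learning and manifold co-regularization. In \emph{Proc. ICML}, 2008.
\bibitem{Williams} C. Williams and M. Seeger. Using the Nystr\"om method to speed up kernel machines. In \emph{Advances in Neural Information Processing Systems 13}, 2001.
\end{thebibliography}
\end{document}
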